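# A SHORT PROOF OF A CONVERGENCE THEOREM FOR THE NONLINEAR CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an objective function with a bounded level set and a Lipschitz gradient, a theorem of Dai and Yuan states that a conjugate gradient method with descent directions and strong Wolfe line searches satisfies $\liminf\|g_k\|=0$, provided that the products $|\beta_l\cdots\beta_k|$ are bounded, uniformly in $l$, along a subsequence of indices $k$. This note proves the theorem directly from the line search conditions, with one completed square and one telescoping sum. The idea is to weight the squared length of the search direction by a shifted value of the objective function. The proof needs only the standard Wolfe conditions. Known results for the Fletcher-Reeves method and the nonnegative Polak-Ribière-Polyak method are recovered from it.

*Key words:* unconstrained optimization, conjugate gradient, Wolfe conditions, global convergence, potential function.

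## 1. Introduction

Conjugate gradient methods for the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

start from a point $x_1$ and generate

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}$$

Here $g_k=\nabla f(x_k)$, the stepsize $\alpha_k>0$ comes from a line search, and the real number $\beta_k$ determines the particular method. With $\|\cdot\|$ the Euclidean norm, the Fletcher-Reeves (FR) choice [7] and the Polak-Ribière-Polyak (PRP) choice [10, 11] are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}. \tag{1.4}$$

Al-Baali [1] established the convergence of the FR method with inexact line searches. Powell [12] showed that the PRP method can fail, and Gilbert & Nocedal [8] obtained convergence for its nonnegative version. Dai & Yuan [5, Theorem 3.3] brought the two positive results under a single condition on products of the $\beta_k$. Their argument rests on the Zoutendijk condition [14, 15], a general convergence theorem of Dai *et al* [3], and a lemma on divergent series from Pu & Yu [13].

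The closest further work is that of Dai & Yuan [6] and Dai [2]. In [2], convergence of descent methods is obtained under the standard Wolfe line search from the condition $\sum_k\prod_{j=2}^k\beta_j^{-2}=\infty$. That approach does without the theorem of [3], but keeps the Zoutendijk condition and the lemma on series. (Our account of [2, 6], here and in Section 5, is from memory and has not been checked against the texts.) Recently, in vector optimization, Lucambio Pérez & Prudente [9, Theorem 4.3] used the finite total decrease of the objective to control the growth of the directions. Their hypotheses include $\beta_k\ge0$ and imply sufficient descent, and their proof also ends with the Zoutendijk condition.

The contribution of this note is a shorter proof of the theorem of [5]; the convergence statements themselves are not claimed as new. Two devices are borrowed. Squaring the relation $d_k+g_k=\beta_kd_{k-1}$ and completing a square comes from [4, 5], and dividing by products of the $\beta_k^2$ comes from [2, 6]. The step that we have not met elsewhere is to multiply $\|d_k\|^2$ by a shifted function value first. This reduces the theorem to a single inequality between consecutive iterations.

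Section 2 fixes the assumptions and derives the usual one-step estimate for the line search. Section 3 proves the theorem, using nothing else. Section 4 applies it to the FR and nonnegative PRP methods, and Section 5 compares the proof with the earlier ones.

## 2. Preliminaries

Throughout, $f$ is continuous on $\mathbb R^n$ and $f_k=f(x_k)$. As in [5], we consider runs in which no $g_k$ vanishes, under the following hypothesis.

**Assumption 2.1.** *(i) The set $\mathcal L=\{x: f(x)\le f(x_1)\}$ is bounded. (ii) The function $f$ is differentiable on a neighborhood $\mathcal N$ of $\mathcal L$, and for some $L>0$,*

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\qquad(x,y\in\mathcal N). \tag{2.1}$$

In particular, $\mathcal L$ is compact, so $f$ and $\nabla f$ are bounded on it.

We call $d_k$ a descent direction if $g_k^Td_k<0$. For fixed $0<\delta<\sigma<1$, the standard Wolfe conditions on $\alpha_k$ are

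$$f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k, \tag{2.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.3}$$

The strong Wolfe conditions consist of (2.2) and

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{2.4}$$

Since (2.4) implies (2.3), every result for the standard conditions holds for the strong ones. The next estimate is classical [14, 15].

**Lemma 2.2.** *Let Assumption 2.1 hold. In (1.2), let every $d_k$ be a descent direction and let every $\alpha_k$ satisfy (2.2)–(2.3). Then $f_k$ decreases to a finite limit $f_*$, and with $M=L/(\delta(1-\sigma))$,*

$$(g_k^Td_k)^2\le M(f_k-f_{k+1})\|d_k\|^2\qquad(k\ge1). \tag{2.5}$$

*Proof.* By (2.2), $f_k$ decreases. Hence the iterates stay in $\mathcal L$, and $f_k$ has a finite limit. From (2.3) and (2.1),

$$(1-\sigma)|g_k^Td_k|\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2.$$

Multiply this by (2.2), written as $\delta\alpha_k|g_k^Td_k|\le f_k-f_{k+1}$, and cancel $\alpha_k$. □

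## 3. Analysis of the general conjugate gradient method

The following is Theorem 3.3 of [5], with the strong Wolfe conditions relaxed to the standard ones. The $\beta_k$ may have either sign or vanish, and sufficient descent is not assumed.

**Theorem 3.1.** *Let Assumption 2.1 hold. In the method (1.2)–(1.3), let every $d_k$ be a descent direction and let every $\alpha_k$ satisfy (2.2)–(2.3). Assume that, for some $c>0$ and some indices $k_1<k_2<\cdots$,*

$$\prod_{j=l}^{k_i}|\beta_j|\le c\qquad(i\ge1,\ \ 2\le l\le k_i). \tag{3.1}$$

*Then*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.2}$$

*Proof.* If (3.2) fails, there is an $\varepsilon>0$ with $\|g_k\|^2\ge3\varepsilon$ for all $k$. Put

$$h_k=\varepsilon+M(f_k-f_*),\qquad V_k=h_{k+1}\|d_k\|^2\ge0. \tag{3.3}$$

Since $h_k$ decreases to $\varepsilon$, there is an $m\ge1$ such that $\varepsilon\le h_k\le2\varepsilon$ for $k>m$. For these $k$, the relation $\beta_kd_{k-1}=d_k+g_k$ and (2.5) give

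$$
\begin{aligned}
\beta_k^2V_{k-1}-V_k
&=h_k\|d_k+g_k\|^2-h_{k+1}\|d_k\|^2\\
&=M(f_k-f_{k+1})\|d_k\|^2+2h_kg_k^Td_k+h_k\|g_k\|^2\\
&\ge(g_k^Td_k+h_k)^2+h_k(\|g_k\|^2-h_k)\\
&\ge\varepsilon^2.
\end{aligned} \tag{3.4}
$$

In particular, $\beta_k\ne0$ for $k>m$. Let $P_k=\prod_{j=m+1}^k\beta_j^2$, with $P_m=1$. Dividing (3.4) by $P_k$ and summing, we get for every $N>m$

$$\sum_{k=m+1}^N\frac{\varepsilon^2}{P_k}\le\sum_{k=m+1}^N\left(\frac{V_{k-1}}{P_{k-1}}-\frac{V_k}{P_k}\right)\le V_m. \tag{3.5}$$

Hence $P_k\to\infty$. But (3.1) gives $P_{k_i}\le c^2$ whenever $k_i>m$, a contradiction. □

Condition (3.1) entered only in the last sentence. The same argument therefore yields the series criterion of Dai [2], in the following form.

**Corollary 3.2.** *Keep the hypotheses of Theorem 3.1 other than (3.1). If (3.2) fails, then there is an $m\ge1$ such that $\beta_k\neq0$ for all $k>m$ and*

$$\sum_{k>m}\ \prod_{j=m+1}^k\beta_j^{-2}<\infty. \tag{3.6}$$

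*Proof.* Let $N\to\infty$ in (3.5). □

## 4. Convergence of the FR and nonnegative PRP methods

We now recover the two applications given in [5]; see also [1, 3, 8]. For a descent method with Wolfe line searches under Assumption 2.1, the failure of (3.2) means that there are constants $\gamma$ and $\bar\gamma$ with

$$0<\gamma\le\|g_k\|\le\bar\gamma\qquad(k\ge1). \tag{4.1}$$

**Theorem 4.1.** *Let Assumption 2.1 hold. In the method (1.2)–(1.3), let $|\beta_k|\le\beta_k^{FR}$ for all $k\ge2$, and let every $\alpha_k$ satisfy (2.2) and (2.4) with $\sigma\le1/2$. Then every $d_k$ is a descent direction, and (3.2) holds.*

*Proof.* Descent follows from Al-Baali's induction [1]. Let $r_k=-g_k^Td_k/\|g_k\|^2$, so that $r_1=1$. If $0<r_{k-1}<2$, then by (1.3) and (2.4),

$$|r_k-1|=\frac{|\beta_k|\,|g_k^Td_{k-1}|}{\|g_k\|^2}\le\sigma r_{k-1}<1.$$

Thus $0<r_k<2$ for all $k$. If (3.2) failed, (4.1) would give

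$$\prod_{j=l}^k|\beta_j|\le\frac{\|g_k\|^2}{\|g_{l-1}\|^2}\le\frac{\bar\gamma^2}{\gamma^2}\qquad(2\le l\le k),$$

and Theorem 3.1 would yield a contradiction. □

For the PRP method we use an idea of Gilbert & Nocedal [8]: if the directions turn slowly, a bounded level set leaves room for only a few long steps. Write $s_k=x_{k+1}-x_k$, and let $D$ be the diameter of $\mathcal L$.

**Lemma 4.2.** *Let Assumption 2.1 and (4.1) hold. In the method (1.2)–(1.3), let every $\beta_k$ be nonnegative, let every $d_k$ be a descent direction, and let every $\alpha_k$ satisfy (2.2) and (2.4). Then for each fixed integer $\Delta\ge1$ and all sufficiently large $k$,*

$$\sum_{j=k}^{k+\Delta-1}\|s_j\|\le2D. \tag{4.2}$$

*Proof.* Let $u_k=d_k/\|d_k\|$. By Lemma 2.2, $g_k^Tu_k\to0$, and then $g_k^Tu_{k-1}\to0$ by (2.4). Relation (1.3) reads $g_k=p_ku_{k-1}-q_ku_k$, where $p_k=\beta_k\|d_{k-1}\|\ge0$ and $q_k=\|d_k\|$. Since $p_k+q_k\ge\|g_k\|\ge\gamma$,

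$$g_k^T(u_{k-1}-u_k)=(p_k+q_k)(1-u_k^Tu_{k-1})\ge\frac\gamma2\|u_k-u_{k-1}\|^2.$$

Hence $\|u_k-u_{k-1}\|\to0$. For large $k$ we therefore have $u_k^Tu_j\ge1/2$ whenever $k\le j<k+\Delta$, and so

$$D\ge u_k^T(x_{k+\Delta}-x_k)=\sum_{j=k}^{k+\Delta-1}\|s_j\|\,u_k^Tu_j\ge\frac12\sum_{j=k}^{k+\Delta-1}\|s_j\|.\qquad\square$$

**Theorem 4.3.** *Let Assumption 2.1 hold. In the method (1.2)–(1.3) with $\beta_k=\max\{\beta_k^{PRP},0\}$, let every $d_k$ be a descent direction and let every $\alpha_k$ satisfy (2.2) and (2.4). Then (3.2) holds.*

*Proof.* Otherwise (4.1) holds, and (2.1) gives $0\le\beta_j\le C\|s_{j-1}\|$ with $C=L\bar\gamma/\gamma^2$. Fix a positive integer $\Delta\ge2CD$. By the arithmetic-geometric mean inequality and Lemma 4.2, for all large $k$,

$$\prod_{j=k+1}^{k+\Delta}\beta_j\le\Bigl(\frac C\Delta\sum_{j=k}^{k+\Delta-1}\|s_j\|\Bigr)^{\Delta}\le1.$$

With $m$ as in Corollary 3.2, the products $P_k=\prod_{j=m+1}^k\beta_j^2$ thus satisfy $P_{k+\Delta}\le P_k$ for all large $k$. They cannot tend to infinity, which contradicts (3.6). □

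## 5. Discussion

The complete proof of the theorem of [5] consists of Lemma 2.2, the inequality (3.4) and the sum (3.5). The weight $h_k$ works for the following reason. The troublesome term in $\|d_k+g_k\|^2$ is the negative cross term $2g_k^Td_k$. By (2.5), the decrease of the weight supplies $(g_k^Td_k)^2$, which absorbs the weighted cross term at a cost of $h_k^2$. Once the weight is small, this cost is less than the gain $h_k\|g_k\|^2$.

The argument in [5] starts from the Zoutendijk condition $\sum(g_k^Td_k)^2/\|d_k\|^2<\infty$ and the theorem of [3], and derives a second convergence criterion from them. It then unrolls the recursion for $\|d_k\|^2$, distinguishes two cases, and applies the lemma of [13]. This last step also needs more justification than is written there. With $a_j=-g_j^Td_j$, it passes from

$$\|d_{k_i}\|^2\le\text{const}\cdot\sum_{j\le k_i}a_j\qquad\text{and}\qquad\sum_ja_j=\infty$$

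to $\sum_ja_j/\|d_j\|^2=\infty$. Because the first bound is available only on a subsequence, these two relations alone do not suffice. For example, take $a_j=1$ and $k_i=2^i$, with $\|d_j\|^2=j$ when $j$ is a power of two and $\|d_j\|^2=j^2$ otherwise. These numbers concern only that inference, not the truth of the theorem. The issue does not arise in Section 3, since (3.4) holds at every large index.

The approach of [2, 6] is free of this issue and runs, in outline, as follows. Suppose that no $\beta_k$ vanishes, and put $\phi_k=\prod_{j=2}^k|\beta_j|$ and $b_k=(g_k^Td_k)^2/(\|g_k\|^2\phi_k^2)$. One unrolls the recursion for $\|d_k\|^2/\phi_k^2$ and estimates the result in two ways, obtaining

$$\frac{\|d_k\|^2}{\phi_k^2}\le\sum_{j\le k}b_j\qquad\text{and}\qquad\sum_{j\le k}\frac{\|g_j\|^2}{\phi_j^2}\le4\sum_{j\le k}b_j.$$

If $\sum\phi_k^{-2}=\infty$ and the gradients stay away from zero, the second estimate shows that $\sum b_k$ diverges. The Abel-Dini lemma then shows that $\sum b_k/(b_1+\cdots+b_k)$ diverges, and the first estimate turns this into a contradiction with the Zoutendijk condition. To deduce Theorem 3.1 in this way, one must also deal with vanishing $\beta_k$.

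Section 3 reaches the same conclusion with one estimate in place of two. It needs no lemma on divergent series, never forms the Zoutendijk series, and has no separate case for vanishing $\beta_k$.
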